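# Learning to Rank under Strategic and Adversarial Corruption: A Hidden-Shuffle Approach

Claude

*Autonomous unpublished manuscript*

We study a learner who ranks $N$ agents for $T$ periods from corrupted signals, with strictly supermodular rewards and i.i.d. sub-Gaussian noise. The learner may randomize. Each period's corruption is chosen with limited knowledge of that period's ranking, measured by a leakage $\rho\in[0,1]$. For a fixed market we obtain three results.

First, suppose that agents inflate only their own signals and that $\rho<1$. A simple policy keeps regret plus total manipulation spending at $\mathcal O((1-\rho)^{-2}\log T)$ in every equilibrium, for arbitrary heterogeneous costs. At $\rho=1$, every policy has linear regret for some costs. Second, for small $\rho$, an adversary with an unknown budget $B$ per signal causes regret $\widetilde{\mathcal O}(1+B^{2/3}+\rho B)$. Without leakage, a budget linear in $T$ therefore leaves regret sublinear. Third, self-interested saboteurs who buy budgets in advance at unit cost $c\le1$ cause regret $\mathcal O(c^{-2}\log T)$ when $\rho$ is below a constant multiple of $c$. Above another constant multiple of $c$, no policy avoids linear regret. Lower bounds match all three rates up to logarithmic factors.

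*Key words:* sequential learning, ranking, data manipulation, sabotage, randomized experiments, regret analysis

## 1. Introduction

We consider a platform that learns how to rank sellers from performance data that can be falsified. A seller can buy fake orders to raise his own numbers, and he may also tamper with those of a rival. The platform sees only the sum of genuine and fake activity.

Two approaches to this problem are available. The adversarial approach assumes nothing about motives, but its regret bounds grow linearly in the corruption budget (Lykouris et al. 2018, Golrezaei et al. 2023). They say nothing once that budget is proportional to the horizon.

The strategic approach of Li, Feng, and Chen (henceforth LFC) lets sellers choose their budgets. LFC show that Experiment-Then-Commit (ETC) has regret $\mathcal O(\min\{N\log T,N^3\})$ along a particular approximate equilibrium. In that profile better sellers inflate more, so the corrupted data reveal the right order. This alignment relies on a common manipulation cost, on sellers who know their quality, and on the absence of sabotage. It also involves total spending of order $NT$ on fake orders. A platform can verify few of these conditions. This raises the question: *can the right ranking be learned when manipulation is not aligned with quality?*

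Our answer starts from two features of the LFC model. By supermodularity, the agents can be ordered by their *lift*, which is how much they gain from a better position. The level of an agent's signal is not needed. Moreover, an agent chooses his period-$t$ inflation from the history through period $t-1$. If the learner shuffles the ranking at random, he can therefore move his level but not his lift.

LFC restrict attention to deterministic policies. We remove that restriction. Because a real platform cannot hide its rankings perfectly, we also determine how much secrecy is needed.

### 1.1. Overview of Main Results

Let $\rho$ measure what manipulators learn about the current ranking before they act. For example, they might see it in a random fraction $\rho$ of the periods. The timing of LFC corresponds to $\rho=0$.

| Source of corruption | Upper bound on regret | Lower bound for every policy |
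|---|---|---|
| Agents inflating their own signals, at any costs | $\mathcal O((1-\rho)^{-2}\log T)$ if $\rho<1$ | $\Omega(\min\{T,(1-\rho)^{-2}\})$ |
| An adversary with budget $B$ per signal | $\mathcal O(\log T+B^{2/3}\log^{1/3}T+\rho B)$ if $\rho\le\rho_0$ | $\Omega(\min\{T,B^{2/3}+\rho B\})$ |
| Saboteurs with unit cost $c\le1$ | $\mathcal O(c^{-2}\log T)$ if $\rho\le\rho_1c$ | $\Omega(\min\{T,c^{-2}\})$, and $\Omega(T)$ if $\rho\ge\rho_2c$ |

TABLE 1. **Results for a fixed market.** Here $\rho_0,\rho_1,\rho_2$ are positive market constants, and the policies are given an upper bound on the leakage. The lower bounds are worst-case and hold up to an additive constant. The first uses normal noise when $\rho<1$.

1. *Any secrecy defeats inflation (Theorem 1).* An agent who sometimes sees his position can fake a lift. Unless he always sees it, doing so adds variance to his signal. Ranking by lift minus a variance penalty therefore works even if agents see 99% of the rankings and inflate for free.

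2. *A two-thirds law for arbitrary corruption (Theorems 2 and 3).* We give a test that corruption can delay but, with high probability, cannot mislead. Without leakage, a delay of $n$ periods costs about $n^{3/2}$. For smooth rewards, $\rho=0$, and budgets of order $T$, the minimax regret is $\widetilde\Theta(NT^{2/3})$, jointly in $N$ and $T$.

3. *Sabotage limits itself (Theorem 4).* When leakage is small relative to cost, long delays cost more than they are worth. Deleting dominated budgets then yields logarithmic regret. This requires no equilibrium selection and no relation between the manipulators' preferences and the learner's. It addresses the sabotage problem that LFC leave open.

### 1.2. Further Analysis and Extensions

*Lower bounds.* Theorems 5 and 6 give the last column of Table 1. In particular, with heterogeneous costs, no policy whose rankings the agents can predict achieves sublinear regret.

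*Cascade rewards.* Theorems 2 and 4 extend to the cascade model (Proposition 1).

## 2. Literature Review

**Learning with corrupted or manipulated data.** In Lykouris et al. (2018), Gupta et al. (2019), and Golrezaei et al. (2023), corruption can depend on the action, and regret bounds are linear in the budget. Khosravi and Huo (2026) certify how many corrupted records a leaderboard claim withstands. Feng et al. (2020) study self-interested arms with exogenous budgets. LFC, the closest work, introduce the ranking model and the endogenous budgets used here. Along their chosen profile, their regret bound is smaller than ours. Our guarantees cover every equilibrium, heterogeneous costs, and manipulation spending.

**Action-independent confounding.** That randomization removes a shift chosen before the action is the central idea of semiparametric bandits (Greenewald et al. 2017, Krishnamurthy et al. 2018, Kim et al. 2025). Our pairwise statistic is a clipped version of the one-point reduction of Kirschner and Krause (2021). These works assume a per-period bound on the shift or on its increments, and they do not allow the shift to depend on the current action. Kirschner and Krause raise the problem of dispensing with a known bound. We allow unbounded shifts under an unknown total budget, as well as leakage. To our knowledge, the rate $B^{2/3}+\rho B$ and its strategic consequences are new.

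**Randomized ranking and robust tests.** Radlinski and Joachims (2006) use random swaps to remove position bias. Shuffling within blocks while accumulating pairwise comparisons is the design of TopRank (Lattimore et al. 2018). Clipping, and the use of a small contamination to make two hypotheses coincide, are classical tools of robust statistics (Huber 1965).

**Secrecy as a defense.** Dynamic watermarking exposes sensor attacks through a private excitation and a test on residuals (Mo and Sinopoli 2009, Satchidanandan and Kumar 2017). Our variance penalty applies this idea to an excitation that may be almost entirely leaked. Ederer et al. (2018) study opacity as a deterrent to gaming. Tang et al. (2026) show how leaked exploration can be exploited in games.

## 3. Model and the Manipulation Games

### 3.1. Problem Setup

Let $N,T\ge2$. Qualities and positions lie on the grid $\Theta_N=\{0,\frac1{N-1},\dots,1\}$, and we write $q^i=z^i=\frac{i-1}{N-1}$. The *labeling*, which assigns the $N$ qualities to the agents, is unknown to the learner. Except in the lower bounds, we number the agents so that agent $i$ has quality $q^i$.

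In period $t$, the learner displays a bijection $\sigma_t:[N]\to\Theta_N$ and observes
$$D_t^i=F(q^i,\sigma_t(i))+b_t^i+\epsilon_t^i,\qquad i\in[N].$$
Here $F:\Theta_N^2\to[0,1]$ is unknown and $b_t^i\in\mathbb R$ is the corruption. The noise terms are i.i.d., have mean zero, and are sub-Gaussian with variance proxy $\eta^2$, where we take $\eta\ge1$. They are independent of the past and of $(\sigma_t,\boldsymbol b_t)$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big[F(q^i,z^i)-F(q^i,\sigma_t(i))\big].$$

**Timing and leakage.** Let $\mathcal F_{t-1}$ contain everything that happened before period $t$, together with the manipulators' private information and random seeds. The learner first draws $\sigma_t$, using her own history and fresh coins. The manipulators then receive a *hint* $\xi_t$, which the learner does not see. They choose $\boldsymbol b_t$ as a function of $\mathcal F_{t-1}$ and $\xi_t$.

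DEFINITION 1. The *leakage* is at most $\rho$ if, given $\mathcal F_{t-1}$, the conditional laws of $\xi_t$ under any two values of $\sigma_t$ are within total variation distance $\rho$.

Our upper bounds hold for every such hint. Our lower bounds use the *erasure hint*, which independently in each period equals $\sigma_t$ with probability $\rho$ and is blank otherwise.

REMARK 1. LFC use determinism to make the policy verifiable after the fact. A randomized policy is also verifiable if the learner commits to her coins in advance and discloses them afterward.

**The inflation game.** Agent $i$ buys a budget $B^i$ at time $0$ at unit cost $c_i\in[0,\infty]$, where $c_i=\infty$ describes an agent who cannot manipulate. He then chooses $b_t^i\ge0$ with $\sum_tb_t^i\le B^i$. His utility is $\sum_tF(q^i,\sigma_t(i))-c_iB^i$. The game of LFC is the case $c_i\equiv c$ and $\rho=0$.

An *$\varepsilon$-equilibrium* is a distribution over strategy profiles at which no agent gains more than $\varepsilon$ in expected total utility by switching to a fixed strategy. For $\varepsilon=0$, this includes all mixed Nash and coarse correlated equilibria.

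**The sabotage game.** There are finitely many manipulators, who may be agents, coalitions, or outsiders. Manipulator $k$ buys a budget $B^k$ at time $0$ at unit cost $c_k\ge c>0$. He adds amounts of either sign to the signals he can reach, with total absolute value at most $B^k$. Each signal can be reached by at most $K$ manipulators. His utility is $\sum_tu_k(\sigma_t)-c_kB^k$, where $u_k$ is any function with values in $[0,1]$ and may depend on the labeling.

### 3.2. Assumptions and the Lift

ASSUMPTION 1. *$F$ is strictly increasing in each argument and strictly supermodular on $\Theta_N^2$.*

This assumption is maintained outside Section 6.2. It makes the quality-based ranking $\boldsymbol e$ the unique optimum, since undoing any inversion raises the reward. For $G:\Theta_N\to\mathbb R$, define the *lift*
$$L(G)=\binom N2^{-1}\sum_{z>z'}\big[G(z)-G(z')\big].$$
Put
$$L^i=L(F(q^i,\cdot)),\qquad g=\min_{i<N}(L^{i+1}-L^i),\qquad \Lambda=\log(2N^2T^4).$$
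Assumption 1 gives $0<L^1<\dots<L^N\le1$, so $0<g\le1/(N-1)$. For results that are uniform in $N$, we add a smoothness condition.

ASSUMPTION 2. *$F$ is twice continuously differentiable on $[0,1]^2$, and its cross derivative satisfies $0<\gamma\le F_{12}\le\Gamma$.*

## 4. Performance Guarantees under Strategic Inflation

Our first policy regresses each agent's signal on his position. It rewards the fitted lift and penalizes the residual variance.

> **Algorithm 1** Regress-Then-Commit (RTC)
>
> INPUT: Experimentation length $\tau$ and penalty $\lambda$.
>
> PHASE 1: Display independent uniformly random rankings for $\tau$ periods.
>
> PHASE 2: For the remaining periods, rank the agents by the scores
> $$S^i=\max_{G:\Theta_N\to[0,1]}\Big\{L(G)-\frac\lambda\tau\sum_{t\le\tau}\big(D_t^i-G(\sigma_t(i))\big)^2\Big\}.$$

The maximization separates into one scalar quadratic problem per position.

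THEOREM 1. **(Any secrecy defeats inflation)** *There is an absolute constant $C_0$ such that the following holds. Let the leakage be at most $\rho<1$, and run RTC with*
$$\lambda\ge\frac{32}{(1-\rho)g},\qquad \frac{C_0\eta^4\lambda^2\Lambda}{g^2}\le\tau\le T.$$

*(i) Under arbitrary corruption, with probability at least $1-1/T$, every agent whose signal is never corrupted is committed above all agents of lower quality.*

*(ii) For any costs, every $\varepsilon$-equilibrium of the inflation game satisfies*
$$\mathcal R_T+\sum_ic_i\,\mathbb EB^i\le N(\tau+1+\varepsilon).$$

*(iii) The profile without manipulation is a $(\tau+1)$-equilibrium.*

The smallest admissible parameters give $\tau=\mathcal O(\eta^4g^{-4}(1-\rho)^{-2}\Lambda)$. In a fixed market, both regret and spending on fake orders are then logarithmic in $T$. Part (iii) shows that the class of profiles with this guarantee is nonempty. We do not claim that an exact equilibrium exists.

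**Proof sketch and key intuition.** To raise his lift by $x$, an agent must inflate by different amounts in different positions. With probability $1-\rho$ he cannot tell two positions apart, so he adds residual variance of order $(1-\rho)x^2$. He cannot cancel the genuine noise, which is drawn after he acts. His score therefore rises by at most $\mathcal O(1/(\lambda(1-\rho)))$, up to sampling error. Each agent can thus secure at least his efficient position by doing nothing. Summing these individual guarantees gives part (ii).

REMARK 2. The proof of (ii) uses only the deviation to a zero budget, and the resulting guarantee holds under every labeling. Part (ii) therefore also holds in expectation over any prior on labelings, whatever the agents know about the qualities. The learner need not know $g$, $\eta$, or $\rho$ either. If $f(T)\to\infty$ slowly, then $\lambda=f(T)$ and $\tau=\lceil f(T)^3\Lambda\rceil$ are admissible for all large $T$ in any fixed market with $\rho<1$.

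## 5. Performance Guarantees under Arbitrary Corruption

A saboteur could turn the variance penalty against a rival. Our second policy therefore has no penalty. It experiments until the evidence is conclusive.

### 5.1. The Shuffle-Then-Commit Policy

By supermodularity, the joint reward of two agents is larger when the better one holds the better of their two positions. Let $\varphi(y)=\max\{-1,\min\{1,y\}\}$. For each power of two $M\in[1,T]$, define
$$X_t^{ij,M}=\operatorname{sign}\big(\sigma_t(i)-\sigma_t(j)\big)\,\varphi\Big(\frac{D_t^i+D_t^j}{M}\Big).$$
The *swap test* declares $i\succ j$ after $n$ observations if, for some such $M$,
$$\sum_{t\le n}X_t^{ij,M}\ge2\rho n+2\sqrt{n\Lambda}.\tag{1}$$
Declarations are permanent.

> **Algorithm 2** Shuffle-Then-Commit (STC)
>
> INPUT: An upper bound $\rho$ on the leakage.
>
> PHASE 1: Display independent uniformly random rankings until every pair has been declared in some direction.
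>
> PHASE 2: Commit to a ranking consistent with the declarations, or to any ranking if none exists.

Let $\kappa=2^{10}$ and $A=2+2\eta$, and define
$$n(B,g)=\Big\lceil\max\Big\{\Big(\frac{\kappa A}{g}\Big)^2\Lambda,\ \Big(\frac{\kappa B}{g}\Big)^{2/3}\Lambda^{1/3},\ \frac{\kappa\rho B}{g}\Big\}\Big\rceil.\tag{2}$$
We say that the corruption has *budget $B$* if $\sum_t|b_t^i|\le B$ almost surely for every $i$.

THEOREM 2. **(The two-thirds law)** *Let the leakage be at most $\rho$. Under arbitrary corruption, STC commits to a ranking other than $\boldsymbol e$ with probability at most $1/T$. If also $\kappa A\rho\le g$ and the corruption has budget $B$, then*
$$\mathbb E\,\#\{t:\sigma_t\ne\boldsymbol e\}\le n(B,g)+1,\qquad\text{and hence}\qquad\mathcal R_T\le N\big(n(B,g)+1\big).$$

STC does not know $B$, $g$, or $\eta$. To see where the exponent comes from, take $\rho=0$. The adversary cannot reverse the drift of the test, so he can only add noise. Noise of amplitude $a$ hides the order for about $a^2$ periods, at a total cost of about $a^3$.

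### 5.2. Large Markets

Shuffling the whole list is wasteful once the coarse order is known. *Multiscale STC*, specified in Appendix C, runs the swap test inside blocks whose size is repeatedly halved.

THEOREM 3. **(Joint rate in $N$, $T$, and $B$)** *Suppose that Assumption 2 holds and $\rho=0$. Against any corruption with budget $B$, Multiscale STC satisfies*
$$\mathcal R_T\le CN\Big(\min\{\sqrt{T\Lambda},\,N^2\Lambda\}+B^{2/3}\Lambda^{1/3}\Big),$$
*where $C$ depends only on $\gamma$, $\Gamma$, and $\eta$. The policy needs only $N$ and $T$ as inputs.*

By Theorem 5(ii), this bound is optimal up to logarithmic factors whenever $T^{3/4}\le B\le T^{3/2}$, for every $N$. That range contains the budgets of order $T$ that arise in the equilibrium of LFC.

### 5.3. Self-Interested Sabotage

In the sabotage game, a *round of deletion* removes every strategy that earns strictly less than the zero budget against all remaining strategies of the other manipulators. The zero budget always survives.

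THEOREM 4. **(Sabotage limits itself)** *Let the leakage be at most $\rho$, where $\kappa A\rho\le g$ and $4\kappa K\rho\le cg$. Put*
$$\tau^*=8\Lambda(\kappa/g)^2\max\{A,K/c\}^2.$$
*Under STC, every profile that survives all rounds of deletion satisfies $\mathcal R_T\le N\tau^*$ and $c_kB^k\le\tau^*$ for every $k$. The same holds in every mixed Nash equilibrium. If $\rho=0$, every profile that survives $r$ rounds satisfies $\mathcal R_T\le N\tau^*\,T^{(2/3)^r}$.*

The argument iterates Theorem 2. Take $\rho=0$. No manipulator spends more than $T$, so learning ends after about $T^{2/3}$ periods. No manipulator then spends more than about $T^{2/3}$, so learning ends after about $T^{4/9}$ periods, and so on. A bound linear in the budget would not contract when manipulation is cheap.

## 6. Further Analysis and Extensions

### 6.1. Lower Bounds

In this subsection the hint is the erasure hint, and the policy may know everything except the labeling. Let $\delta>0$ be the smallest one-period regret of a suboptimal ranking, and let $v=F(q^1,z^2)-F(q^1,z^1)>0$.

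THEOREM 5. **(Adversarial lower bounds)** *Fix any policy and any $B\ge0$. Each of the following holds for some labeling and some nonnegative corruption with budget $B$.*

*(i) $\mathcal R_T\ge\frac\delta4\min\big\{T,\lfloor\max\{(B/9)^{2/3},\rho B/3\}\rfloor\big\}$.*

*(ii) Under Assumption 2, $\mathcal R_T\ge\frac{\gamma N}{192}\min\big\{T,\lfloor(B/9)^{2/3}\rfloor\big\}$.*

THEOREM 6. **(Strategic lower bounds)** *Suppose that only the lowest-quality agent can manipulate, at unit cost $c>0$, and that he knows the labeling. For every policy there is a labeling under which each of his $\varepsilon$-best responses gives*
$$\mathcal R_T\ge\delta\,(vn/8-\varepsilon),$$
*where $n$ can be taken as follows.*

*(i) Suppose that he can inflate only his own signal and that $c\le v/8$. If $\rho=1$, then $n=T$. If $\rho<1$ and the noise is standard normal, then $n=\min\{T,\lfloor(1-\rho)^{-2}/16\rfloor\}$.*

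*(ii) Suppose that he can inflate any signal. Then $n=\min\{T,\lfloor(v/(144c))^2\rfloor\}$. If $\rho\ge48c/v$, then $n=T$.*

An agent who sees the public history can compute the next ranking of a deterministic policy, so part (i) applies to such policies with $\rho=1$. The two parts also separate inflation from sabotage. Against inflation, any fixed amount of secrecy suffices. Against cheap sabotage, the tolerable leakage is proportional to the manipulation cost.

### 6.2. The Cascade Reward Model

Suppose that a Poisson number of users with mean $\mu>0$ arrives in each period. Each user scans the list from the top and generates a reward at agent $i$ with probability $r(q^i)\in[0,1)$, where $r$ is strictly increasing. She leaves after a reward, and otherwise leaves with probability $\zeta\in(0,1)$ at each position. In the swap test, replace $D_t^i+D_t^j$ by $\sum_kD_t^k$.

PROPOSITION 1. **(STC under cascade rewards)** *Theorems 2 and 4 hold for the modified policy, with $A=2\mu+1$ and a market constant $g\in(0,1]$. In their bounds and conditions, $B$ and $K$ are replaced by $NB$ and $NK$, and the leading factor $N$ in the regret is replaced by $\mu$.*

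## 7. Concluding Remarks

A platform that can partly hide its experiments does not need manipulation to be aligned with quality. It can rank sellers by their response to position, which is harder to fake than their sales.

Some limitations remain. Our positive results need partial secrecy, and Theorem 6 shows that this cannot be avoided when costs are heterogeneous. Theorem 1 uses the common noise variance of the LFC model, and we have not extended it to cascade rewards. We do not claim that the dependence on $N$ is optimal outside Theorem 3. Finally, the lower bound for sabotage lets an agent place fake orders on a rival's listing. Better rates may be possible if he can only lower a rival's signal.

## References

Ederer, F., R. Holden, M. Meyer. 2018. Gaming and strategic opacity in incentive provision. *RAND Journal of Economics* **49**(4).

Feng, Z., D. Parkes, H. Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*.

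Golrezaei, N., V. Manshadi, J. Schneider, S. Sekar. 2023. Learning product rankings robust to fake users. *Operations Research* **71**(4).

Greenewald, K., A. Tewari, S. Murphy, P. Klasnja. 2017. Action centered contextual bandits. *NeurIPS*.

Gupta, A., T. Koren, K. Talwar. 2019. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.

Huber, P. J. 1965. A robust version of the probability ratio test. *Annals of Mathematical Statistics* **36**(6).

Khosravi, H., X. Huo. 2026. Certified corruption budgets: Anytime-valid leaderboard claims under adaptive rigging. arXiv:2610.10597.

Kim, S.-J., G.-S. Kim, M. Oh. 2025. Experimental design for semiparametric bandits. *COLT*.

Kirschner, J., A. Krause. 2021. Bias-robust Bayesian optimization via dueling bandits. *ICML*.

Krishnamurthy, A., Z. S. Wu, V. Syrgkanis. 2018. Semiparametric contextual bandits. *ICML*.

Lattimore, T., B. Kveton, S. Li, C. Szepesvári. 2018. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.

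Li, Q., Y. Feng, H. Chen. Learning to rank under strategic corruption: A nonatomic approach. Manuscript.

Lykouris, T., V. Mirrokni, R. Paes Leme. 2018. Stochastic bandits robust to adversarial corruptions. *STOC*.

Mo, Y., B. Sinopoli. 2009. Secure control against replay attacks. *Allerton Conference*.

Radlinski, F., T. Joachims. 2006. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. *AAAI*.

Satchidanandan, B., P. R. Kumar. 2017. Dynamic watermarking: Active defense of networked cyber-physical systems. *Proceedings of the IEEE* **105**(2).

Tang, M., M. Abdelgalil, J. I. Poveda. 2026. The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning. arXiv:2610.09120.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## A. Analysis of RTC (Theorem 1)

Write $\alpha=1-\rho$.

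LEMMA EC.1. **(A false lift creates variance)** *For every agent $i$, period $t\le\tau$, and function $h:\Theta_N\to[-1,1]$,*
$$\mathbb E\Big[\min\big\{(b_t^i-h(\sigma_t(i)))^2,1\big\}\,\Big|\,\mathcal F_{t-1}\Big]\ge\frac{\alpha L(h)^2}{8}.$$

**Proof of Lemma EC.1.** Condition on $\mathcal F_{t-1}$. Let $Q_z$ be the law of $b_t^i$ given $\sigma_t(i)=z$, and let
$$w_z=\int\min\{(b-h(z))^2,1\}\,dQ_z(b).$$
By Definition 1 and convexity, $Q_z$ and $Q_{z'}$ are within total variation distance $\rho$. They therefore dominate a common measure of mass $\alpha$.

For each $b$, one of $|b-h(z)|$ and $|b-h(z')|$ is at least $|h(z)-h(z')|/2$, a number that is at most $1$. Hence
$$w_z+w_{z'}\ge\alpha\,(h(z)-h(z'))^2/4.$$
Average over all pairs $z>z'$. The left side becomes twice the expectation in the lemma, because $\sigma_t(i)$ is uniform. By Jensen's inequality, the right side becomes at least $\alpha L(h)^2/4$. ■

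Let $V^i=\tau^{-1}\sum_{t\le\tau}(\epsilon_t^i)^2$, and let $s^2\le\eta^2$ be the noise variance. Squares of sub-Gaussian variables are sub-exponential. Bernstein's inequality (Vershynin 2018, Theorem 2.8.1) therefore gives an absolute constant $C_1\ge1$ such that, for $\tau\ge\Lambda$,
$$\mathbb P\Big(|V^i-s^2|>C_1\eta^2\sqrt{\Lambda/\tau}\Big)\le2e^{-\Lambda}.\tag{EC.1}$$

LEMMA EC.2. **(Score bound)** *Let $\lambda\ge1$ and $C_1^2\Lambda\le\tau\le T$. With probability at least $1-1/T$, every agent $i$ satisfies $|V^i-s^2|\le C_1\eta^2\sqrt{\Lambda/\tau}$ and*
$$S^i\le L^i-\lambda V^i+\frac8{\lambda\alpha}+\frac{6\lambda\eta^2N\Lambda}{\tau}.$$

**Proof of Lemma EC.2.** *Step 1: A fixed fit.* Fix $i$ and $h:\Theta_N\to[-1,1]$. The fit $F(q^i,\cdot)+h$ has residuals $\epsilon_t^i+u_t$, where $u_t=b_t^i-h(\sigma_t(i))$. Let $W_t=(\epsilon_t^i+u_t)^2-(\epsilon_t^i)^2$. The sub-Gaussian bound, and the inequality $e^{-x}\le1-x/2$ on $[0,1]$, give
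$$\mathbb E\big[e^{-W_t/(4\eta^2)}\mid\mathcal F_{t-1},\sigma_t,\boldsymbol b_t\big]\le e^{-u_t^2/(8\eta^2)}\le1-\frac{\min\{u_t^2,1\}}{16\eta^2}.$$
By Lemma EC.1,
$$\mathbb E\big[e^{-W_t/(4\eta^2)}\mid\mathcal F_{t-1}\big]\le e^{-\alpha L(h)^2/(128\eta^2)}.$$
Iterate this bound and apply Markov's inequality. Except with probability $e^{-N\Lambda}$,
$$\frac1\tau\sum_{t\le\tau}(\epsilon_t^i+u_t)^2\ge V^i+\frac{\alpha L(h)^2}{32}-\frac{4\eta^2N\Lambda}\tau.\tag{EC.2}$$

*Step 2: A grid of fits.* Require the bound in (EC.1) for all $i$. Require (EC.2) for all $i$ and all $h$ whose values are multiples of $1/T$. The failure probability is at most
$$2Ne^{-\Lambda}+N(2T+1)^Ne^{-N\Lambda}\le1/T.$$
On the remaining event $V^i\le2\eta^2$, so the right side of (EC.2) is at most $3\eta^2$.

*Step 3: All fits.* Given $G:\Theta_N\to[0,1]$, choose a grid function $h$ within $1/T$ of $G-F(q^i,\cdot)$ at every position. For $|d|\le1/T$, we have $(x+d)^2\ge(1-1/T)x^2-1/T$. The mean squared residual of $G$ is therefore at least the right side of (EC.2) minus $4\eta^2/T$. Also $L(G)\le L^i+L(h)+2/T$.

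Since $N\Lambda\ge4$ and $\tau\le T$, the objective defining $S^i$, evaluated at $G$, is at most
$$L^i-\lambda V^i+\Big[L(h)-\frac{\lambda\alpha L(h)^2}{32}\Big]+\frac{6\lambda\eta^2N\Lambda}\tau.$$
The bracket is at most $8/(\lambda\alpha)$. ■

**Proof of Theorem 1.** Take $C_0=64C_1^2$, so that Lemma EC.2 applies.

*Part (i).* If agent $i$'s signal is uncorrupted, the fit $G=F(q^i,\cdot)$ gives $S^i\ge L^i-\lambda V^i$. On the event of Lemma EC.2, every $j<i$ then satisfies
$$S^i-S^j\ge g-2C_1\lambda\eta^2\sqrt{\Lambda/\tau}-\frac8{\lambda\alpha}-\frac{6\lambda\eta^2N\Lambda}\tau.$$
Each subtracted term is at most $g/4$. For the last one we use $N\le2/g\le\lambda$. Thus $S^i>S^j$.

*Part (ii).* Let $f_i=F(q^i,z^i)$, and suppose that agent $i$ deviates to a zero budget. By (i), however the others respond, the expected number of periods in which he is below position $z^i$ is at most $\tau+1$. The deviation thus earns at least $Tf_i-(\tau+1)f_i$. His equilibrium utility is therefore at least $Tf_i-(\tau+1)-\varepsilon$. The expected utilities sum to $T\sum_if_i-\mathcal R_T-\sum_ic_i\mathbb EB^i$, which proves the claim.

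*Part (iii).* Suppose that the other agents do not manipulate. By (i), whatever agent $i$ does, the expected number of periods in which he is above $z^i$ is at most $\tau+1$. He earns at most $Tf_i+(\tau+1)(1-f_i)$. This exceeds his zero-budget guarantee by $\tau+1$. ■

## B. Analysis of STC (Theorems 2 and 4)

Fix $i>j$. Call period $t$ *balanced* if, given $\mathcal F_{t-1}$, the law of $\sigma_t$ is invariant under exchanging the positions of $i$ and $j$. Let $z>z'$ be the two positions they occupy, and define
$$g_t=\mathbb E\big[F(q^i,z)+F(q^j,z')-F(q^i,z')-F(q^j,z)\mid\mathcal F_{t-1}\big]\ge0.$$
Under a uniformly random ranking, $g_t=L^i-L^j\ge g$. Write $X_t=X_t^{ij,M}$, $\beta_t=b_t^i+b_t^j$, and $I_t=\mathbb I\{|\beta_t|>M/2\}$.

LEMMA EC.3. **(Drift)** *In a balanced period, $\mathbb E[X_t\mid\mathcal F_{t-1}]\ge-2\rho$ for every $M$. If $M\ge2A$, then*
$$\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\frac{g_t}{4M}\big(1-\mathbb E[I_t\mid\mathcal F_{t-1}]\big)-2\rho.$$

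**Proof of Lemma EC.3.** Condition on $\mathcal F_{t-1}$. By Definition 1 and convexity, the law of $(\sigma_t,\beta_t)$ is within total variation distance $\rho$ of the product of its marginals. Since $|X_t|\le1$, passing to the product changes the mean of $X_t$ by at most $2\rho$.

Under the product law, that mean is
$$\frac12\,\mathbb E\Big[\varphi\Big(\frac{Y^++\beta_t}M\Big)-\varphi\Big(\frac{Y^-+\beta_t}M\Big)\Big].\tag{EC.3}$$
Here $Y^+=F(q^i,z)+F(q^j,z')+\epsilon_t^i+\epsilon_t^j$, the variable $Y^-$ is the same with $z$ and $z'$ exchanged, and $\beta_t$ is independent of both. Since $Y^+\ge Y^-$ and $\varphi$ is nondecreasing, the integrand is nonnegative. This proves the first claim.

By Chebyshev's inequality, $|\epsilon_t^i+\epsilon_t^j|\le2\eta$ with probability at least $1/2$, independently of $(z,z',\beta_t)$. On that event, $|Y^\pm|\le A$. If also $|\beta_t|\le M/2$ and $M\ge2A$, neither argument is clipped, and the integrand equals $(Y^+-Y^-)/M$. This proves the second claim. ■

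LEMMA EC.4. **(The swap test)** *Run the test on a fixed sequence of at most $T$ balanced periods, each with $g_t\ge\bar g$, where $\bar g\in[0,1]$. With probability at least $1-1/(N^2T^2)$, both of the following hold.*

*(a) The test never declares $j\succ i$.*

*(b) If $\bar g>0$, $\kappa A\rho\le\bar g$, and the corruption has budget $B$, then the test declares $i\succ j$ within $n(B,\bar g)$ observations, provided that many are taken.*

**Proof of Lemma EC.4.** Number the observations $1,2,\dots$, and let $Z_t=X_t+\bar gI_t/(4M)$. Both $X_t$ and $Z_t$ take values in intervals of length less than $2\sqrt2$. Apply the Azuma–Hoeffding inequality with Lemma EC.3, and take a union bound over $n$ and $M$. Except with probability $2T^2e^{-\Lambda}=1/(N^2T^2)$, we have for all $n$
$$\sum_{t\le n}X_t>-2\rho n-2\sqrt{n\Lambda}\quad\text{for all }M,$$
$$\sum_{t\le n}Z_t>\frac{n\bar g}{4M}-2\rho n-2\sqrt{n\Lambda}\quad\text{for all }M\ge2A.$$
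Since $X_t^{ji,M}=-X_t$, the first inequality proves (a).

For (b), let $n=n(B,\bar g)\le T$. Definition (2) and the condition $\kappa A\rho\le\bar g$ give
$$\kappa\max\{A,B/n\}\max\{\rho,\sqrt{\Lambda/n}\}\le\bar g.$$
Let $M$ be the least power of two with $M\ge8\max\{A,B/n\}$. Then
$$64M\max\{\rho,\sqrt{\Lambda/n}\}\le\bar g,$$
and in particular $M\le T$. Since $\sum_t|\beta_t|\le2B$, we have $\sum_{t\le n}I_t\le4B/M\le n/2$. Hence
$$\sum_{t\le n}X_t>\frac{n\bar g}{8M}-2\rho n-2\sqrt{n\Lambda}\ge2\rho n+2\sqrt{n\Lambda},$$
which is (1). ■

The lemma also applies when the sampling is stopped adaptively. For the analysis, continue the shuffles without corruption after the stopping time.

**Proof of Theorem 2.** Apply Lemma EC.4 to every pair, with $\bar g=g$. Outside an event of probability at most $1/T$, all declarations are correct. Under the additional hypotheses, Phase 1 then also lasts at most $n(B,g)$ periods. The exceptional event contributes at most one suboptimal period in expectation. Each suboptimal period has regret at most $N$. ■

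**Proof of Theorem 4.** Define $\ell_0=T$ and $\ell_{r+1}=\min\{T,\,n(K\ell_r/c,g)+1\}$.

*Step 1: Deletion.* We claim that, after $r$ rounds, every remaining profile has at most $\ell_r$ suboptimal periods in expectation. This is trivial for $r=0$.

Suppose that the claim holds for $r$. At every remaining profile, manipulator $k$'s expected utility before costs lies in
$$\big[Tu_k(\boldsymbol e)-\ell_ru_k(\boldsymbol e),\ Tu_k(\boldsymbol e)+\ell_r(1-u_k(\boldsymbol e))\big].$$
This interval has length $\ell_r$, and the zero budget is among his remaining strategies. Round $r+1$ therefore removes every strategy with $c_kB^k>\ell_r$. After that round, the corruption has budget $K\ell_r/c$, and Theorem 2 gives the claim for $r+1$.

The same induction shows that, in a mixed Nash equilibrium, $c_kB^k\le\ell_r$ almost surely for all $k$ and $r$. Otherwise, replacing the larger budgets by zero would be a profitable deviation.

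*Step 2: The recursion.* Let $a=\kappa K/(cg)$, so that $\rho a\le1/4$. The maximum in (2) is at least $2$, so
$$\ell_{r+1}\le2\max\big\{(\kappa A/g)^2\Lambda,\ (a\ell_r)^{2/3}\Lambda^{1/3},\ \rho a\ell_r\big\}\le\max\big\{\tau^*,\ (\tau^*)^{1/3}\ell_r^{2/3},\ \ell_r/2\big\}.$$
Thus $x_r=\max\{1,\ell_r/\tau^*\}$ satisfies $x_{r+1}\le\max\{x_r^{2/3},x_r/2\}$, and so $x_r\to1$. This gives the bounds $N\tau^*$ and $\tau^*$. If $\rho=0$, the last term in the recursion is absent, and $x_r\le T^{(2/3)^r}$. ■

## C. Large Markets (Theorem 3)

Under Assumption 2, the one-period regret of a ranking $\sigma$ equals
$$\sum_i\int_{q^i}^{\sigma(i)}\big[F_2(u,u)-F_2(q^i,u)\big]\,du.$$
Indeed, the integrals of $F_2(u,u)$ sum to zero because $\sigma$ is a bijection. (Up to the factor $c$, their antiderivative is the nonatomic equilibrium of LFC.) The integrand equals $\int_{q^i}^uF_{12}(y,u)\,dy$. Hence
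$$\frac\gamma2\sum_i(\sigma(i)-q^i)^2\le\text{one-period regret of }\sigma\le\frac\Gamma2\sum_i(\sigma(i)-q^i)^2.\tag{EC.4}$$

**Multiscale STC.** Number the positions $1,\dots,N$. The policy keeps a reference ranking $\pi:[N]\to[N]$ and a radius $m$. Initially $\pi$ is arbitrary and $m=N$. While $m\ge1$, it runs the following phase.

1. Discard the earlier declarations. Declare $i\succ j$ whenever $\pi(i)-\pi(j)>2m$.
2. Form two partitions of the positions into intervals. The first cuts after each odd multiple of $2m$ in $[2m,N-2m]$. The second cuts after each even multiple of $2m$ in that range.
3. Alternate between the partitions. In each period, start from $\pi$ and shuffle every block uniformly. For each partition, run a fresh swap test on each pair that shares a block, using that partition's periods.
4. End the phase after the first period at which every agent is undeclared against at most $\lfloor m/2\rfloor$ others. Replace $\pi$ by a ranking consistent with the declarations, or by any ranking if none exists. Replace $m$ by $\lfloor m/2\rfloor$.

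When $m=0$, the policy commits to $\pi$.

**Proof of Theorem 3.** *Step 1: The blocks.* Every block has between $m$ and $6m$ positions. Two positions at distance at most $2m$ are separated by at most one cut of the two partitions together. They therefore share a block in at least one partition.

Put $x=m/N$. Two distinct random positions in a block of size $k$ have mean distance $(k+1)/3$. A pair with $i-j>m/4$ that shares a block thus has $g_t\ge\gamma x^2/12$.

Apply Lemma EC.4 to every test, conditionally on the start of its phase. Use $\bar g=\gamma x^2/12$ for these pairs and $\bar g=0$ for the others. There are at most $N^2T$ tests, so all conclusions hold with probability at least $1-1/T$. The complement adds at most $N$ to the regret. We work on the good event from now on.

*Step 2: The invariant.* We claim that $|\pi(i)-i|\le m$ for all $i$ at the start of each phase and at commitment. This holds initially. If it holds at the start of a phase, then all declarations in that phase are correct.

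At the end of the phase, suppose that $i$ is declared above $w$ agents and is undeclared against $u\le\lfloor m/2\rfloor$ agents. His true rank and his new reference rank both lie in $[w+1,w+1+u]$. This proves the claim. In particular, $\pi$ is correct when $m=0$.

*Step 3: The regret.* A phase ends once all pairs with $|i-j|>m/4$ are declared, because $2\lfloor m/4\rfloor\le\lfloor m/2\rfloor$. Each such pair is either declared at the outset or shares a block. The phase therefore lasts at most $\min\{T,\,2n(B,\gamma x^2/12)\}$ periods.

During the phase, $|\sigma_t(i)-q^i|\le7m/(N-1)\le14x$. By (EC.4), each period has regret at most $98\Gamma Nx^2$. By (2), the regret of the phase is at most a constant times
$$N\min\{Tx^2,\Lambda x^{-2}\}+NB^{2/3}\Lambda^{1/3}x^{2/3}.$$
The scale $x$ lies in $[1/N,1]$ and at least halves between phases. Summing the geometric series proves the theorem. ■

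## D. Lower Bounds (Theorems 5 and 6)

LEMMA EC.5. **(Masking)** *Consider two labelings that differ by exchanging the qualities of agents $i$ and $j$, and let $1\le n\le T$. In each case below there are nonnegative corruption rules, one for each labeling, with the following property. Under any policy, the two laws of $(\sigma_1,\dots,\sigma_n)$ are within total variation distance $1/2$.*

*(a) No hint is used, and each of the two signals receives at most $9n^{3/2}$ in total.*

*(b) $\rho>0$, and each of the two signals receives at most $3n/\rho$ in total.*

*(c) Only the signal of the worse of the two agents is inflated, by at most $n$ in total. Here either $\rho=1$, or the noise is standard normal and $n\le(1-\rho)^{-2}/16$.*

**Proof of Lemma EC.5.** We use the affinity $\int\sqrt{dP\,dQ}$. It is multiplicative over independent coordinates, and it does not decrease when both laws pass through the same Markov kernel.

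Suppose that, given the learner's history and $\sigma_t$, the signals are independent and only coordinates $i$ and $j$ differ between the labelings. Suppose that each of these has affinity at least $1-1/(16n)$. Conditioning period by period, the two histories have affinity at least $(1-1/(16n))^{2n}\ge7/8$. Their total variation distance is then at most $\sqrt{1-(7/8)^2}<1/2$.

*Case (a).* Let $a=9\sqrt n$, and let $f(u)=\sqrt2\sin(\pi u)$ on $[0,1]$, with $f=0$ elsewhere. For $n$ periods, add to each of the two signals an independent copy of $aU$, where $U$ has density $f^2$.

Since $\int(f')^2=\pi^2$, we have $\|f(\cdot-y)-f\|_2^2\le\pi^2y^2$. The two labelings shift each signal by at most $1$. Each coordinate thus has affinity at least $1-\pi^2/(2a^2)\ge1-1/(16n)$. The argument is unchanged if all other signals receive independent corruption of the same kind.

*Case (b).* Let $a=2/\rho$ and $Q=[1,a+1]^2$. Let $y\in\mathbb R^2$ be the pair of mean rewards of $i$ and $j$ plus their corruption.

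When the hint is blank, draw $(b^i,b^j)$ uniformly from $[1,a]^2$. Then $y$ is uniform on a square $S\subseteq Q$ of side $a-1$, which depends on the ranking and the labeling. The set $Q\setminus S$ has relative area $p=1-(1-1/a)^2\le\rho$.

When the ranking is revealed, make $y$ uniform on $Q\setminus S$ with probability $p/\rho$, and otherwise act as if the hint were blank. Given the ranking, $y$ is now uniform on $Q$ under both labelings, so the two histories have the same law. Every corruption lies in $[0,a+1]\subseteq[0,3/\rho]$.

*Case (c).* Let $q<q'$ be the two qualities. When the ranking is revealed, the worse agent, at position $z$, adds $d=F(q',z)-F(q,z)\in[0,1]$. Otherwise he adds nothing. If $\rho=1$, the two histories have the same law.

With standard normal noise, each coordinate compares $\mathcal N(y,1)$ with $\rho\mathcal N(y,1)+(1-\rho)\mathcal N(y-d,1)$, where $y=F(q',z)$. The $\chi^2$ divergence of the mixture from $\mathcal N(y,1)$ is
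$$(1-\rho)^2(e^{d^2}-1)\le2(1-\rho)^2.$$
The affinity is at least $1-\chi^2/2\ge1-1/(16n)$. ■

In the next two proofs, the bounds are trivial when $n=0$.

**Proof of Theorem 5.** *Part (i).* Let $n$ be the minimum in the statement, and apply case (a) or (b) to any two agents. The two labelings have different optimal rankings. In each period $t\le n$, the two probabilities of a suboptimal ranking therefore sum to at least $1/2$. Under one of the labelings, $\mathcal R_T\ge\delta n/4$.

*Part (ii).* Let $n=\min\{T,\lfloor(B/9)^{2/3}\rfloor\}$, and corrupt every signal as in case (a). For each $k\le\lfloor N/2\rfloor$, exchange the qualities of agents $k$ and $k+\lceil N/2\rceil$ independently with probability $1/2$.

Agent $k$'s two possible qualities $q,q'$ differ by at least $1/2$. Thus $(z-q)^2+(z-q')^2\ge1/8$ for every $z$. Condition on the other exchanges. For $t\le n$, the two laws of $\sigma_t$ have overlap at least $1/2$. The expected squared distance between $k$'s position and his quality is therefore at least $\frac12\cdot\frac12\cdot\frac18=\frac1{32}$.

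By (EC.4), the regret averaged over labelings is at least $\gamma\lfloor N/2\rfloor n/64\ge\gamma Nn/192$. ■

**Proof of Theorem 6.** Consider the two labelings in which agents $1$ and $2$ hold the two lowest qualities, in either order. In each, the manipulator can use a rule from Lemma EC.5:

- In part (i), case (c) costs at most $cn$.
- For the first claim of part (ii), case (a) costs at most $18cn^{3/2}$.
- For the second claim of part (ii), case (b) costs at most $6cn/\rho$.

In every case, the hypotheses bound this cost by $vn/8$.

Agents $1$ and $2$ cannot both hold the bottom position. In each period $t\le n$, the two probabilities that the manipulator is above the bottom therefore sum to at least $1/2$. Under one labeling, he is above the bottom for at least $n/4$ periods in expectation. Under that labeling, his utility from masking is at least $TF(q^1,z^1)+vn/8$.

Under any strategy, his utility is at most $TF(q^1,z^1)$ plus the expected number of periods he spends above the bottom. For an $\varepsilon$-best response, that number is at least $vn/8-\varepsilon$. Each such period has regret at least $\delta$. ■

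## E. Generalization to the Cascade Model (Proposition 1)

**Proof of Proposition 1.** Let $J$ be the number of positions a user is willing to examine. It is geometric with parameter $\zeta$, truncated at $N$. Given $\sigma$, the total genuine reward is Poisson with mean
$$\mu(\sigma)=\mu\,\mathbb E\Big[1-\prod_{k\text{ in the top }J\text{ positions}}(1-r(q^k))\Big].$$
Let $i>j$. Let $\sigma^+$ place $i$ above $j$, and let $\sigma^-$ exchange them. Every product is weakly smaller under $\sigma^+$, so $d=\mu(\sigma^+)-\mu(\sigma^-)\ge0$. In particular, $\boldsymbol e$ is optimal. The case $J=1$ shows that $d>0$ when $\sigma^+$ puts $i$ at the top. Hence $g=\min\{1,\min_{i>j}\mathbb Ed\}$ is positive, where the expectation is over uniformly random $\sigma^+$.

Given $(\sigma^+,\sigma^-)$, couple the two totals as $Y^+=Y^-+P$, where $P$ is an independent Poisson variable with mean $d$. Formula (EC.3) holds with these variables and with $\beta_t=\sum_kb_t^k$, and its integrand is nonnegative. The identity $\mathbb E[Pf(P)]=d\,\mathbb Ef(P+1)$ and Markov's inequality give
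$$\mathbb E\big[(Y^+-Y^-)\,\mathbb I\{Y^+\le A\}\big]=d\,\mathbb P(Y^+\le2\mu)\ge d/2.$$
Lemma EC.3 therefore holds with $g_t=\mathbb Ed$.

The remaining proofs in Appendix B use only that lemma, the bound $\sum_t|\beta_t|\le2B$, and a bound on the one-period regret. Here $\sum_t|\beta_t|\le NB$, and the one-period regret is at most $\mu$. Those proofs therefore apply with the stated replacements. ■
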